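# Learning Smoothed Latent Junction Trees of Unknown Structure in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral methods learn latent junction trees without local search. However, they must be given the tree, they require a rank condition at every separator, and their sample size depends on singular values that may be arbitrarily small. We remove all three requirements in the smoothed setting. Fix bounds on the treewidth and on the number of states per variable. An adversary chooses the junction tree and decides which variables are hidden, and the clique tables are drawn independently from arbitrary bounded densities. We give an algorithm that sees only i.i.d. samples of the $n$ observed variables and learns their joint distribution to total variation error $\epsilon$ in time polynomial in $n$ and $1/\epsilon$. The guarantee does not depend on the number, depth or degrees of the hidden variables. The proof shows that, across every cut simultaneously, each non-negligible direction of dependence is visible in a marginal of constant size. We also prove that a reduced-rank observable representation exists for every topology and almost all parameters.

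## 1 Introduction

Graphical models with hidden variables describe complicated joint distributions with few parameters, and when their treewidth is small they also support exact inference. Learning them is much harder. Expectation Maximization has no global guarantee, and a hidden Markov model (HMM) with four states can already encode parity with noise (Mossel & Roch, 2006).

Spectral algorithms avoid this obstacle through nondegeneracy assumptions. They were first developed for phylogenies and HMMs (Mossel & Roch, 2006; Hsu et al., 2009). Parikh et al. (2012) extended them to latent junction trees by rewriting message passing in terms of small observed marginals, which they call an *observable representation*. Their algorithm takes the junction tree as input and needs a full-rank marginal across each separator. Its sample bound depends on the smallest relevant singular values. They left open both structure learning and the question of which topologies admit the representation. Random parameters do not by themselves restore their assumptions, since the topology can force the rank condition to fail.

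Other guarantees restrict the model or strengthen the learner's access to it. Structure learning is understood for fully observed models of bounded treewidth under a connectivity condition (Narasimhan & Bilmes, 2004), and for binary or nondegenerate latent trees (Cryan et al., 2001; Anandkumar et al., 2011; Choi et al., 2011). With both cycles and hidden variables, there are results for locally tree-like graphs with correlation decay (Anandkumar & Valluvan, 2013) and for ferromagnetic models (Bresler et al., 2019). Bhaskara et al. (2019) treat smoothed overcomplete HMMs, where the chain is known. Liu & Moitra (2024) need no conditioning assumption, but use conditional queries and a known variable order. Cohen (2026) recovers the topology of a quantum tree tensor network under a promised gap.

This paper shows that bounded treewidth and a random perturbation of the tables suffice. Our main result, Theorem 3, is the following.

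> Fix the treewidth, the number of states per variable, and a bound on the densities of the clique tables. For every junction tree and every choice of hidden variables, the distribution of the $n$ observed variables can be learned from i.i.d. samples to $\ell_1$ error $\epsilon$, with probability $1-\delta$, in time $(n/\epsilon\delta)^{O(1)}$. The junction tree is not given to the learner.

We know of no earlier polynomial-time guarantee covering all latent topologies of bounded treewidth. The hidden variables may have more states than the observed ones, may form bottlenecks, and may lie far from every observation. As in the smoothed learning results of Kalai et al. (2009), the perturbation has constant size and the exponent depends on it.

The main idea is to measure dependence across a cut by the size of the smallest submodel that can produce a given rank. If every such submodel is large, a percolation argument shows that the minors of that order in the full joint distribution are small in total. If one is small, anti-concentration shows that some constant-size marginal has a large minor. Comparing the two bounds lets us certify cuts from pairwise moments, and lets us compress messages by their effect on a few observed variables.

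**Organization of paper.** Sections 2 and 3 fix notation and the model. Section 4 constructs the observable representation for generic parameters, and Section 5 gives its quantitative counterpart. Sections 6 and 7 learn a tree and its messages. Section 8 discusses the assumptions, and Section 9 proves the main theorem.

## 2 Matrix Notation

**Flattenings.** For a set of variables $A$, let $\mathcal X_A$ be its set of joint states. The empty set has one state. For a distribution $P$ and disjoint sets $A,B$, we write $P(A,B)$ for the matrix with entries $P(x_A,x_B)$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are always entrywise. We write $M[I,I']$ for a submatrix and $M^+$ for the pseudoinverse.

**Bordered determinants.** If $M$ is invertible, then

$$a-v^\top M^{-1}u=\frac{1}{\det M}\det\begin{pmatrix}M&u\\ v^\top&a\end{pmatrix}.\tag{1}$$

**Conditional distributions.** For two joint distributions $p,\hat p$ of a pair of variables, the triangle inequality gives

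$$\sum_a p(a)\,\|p(\cdot\mid a)-\hat p(\cdot\mid a)\|_1\le 2\|p-\hat p\|_1.\tag{2}$$

Conditional distributions given null events may be chosen arbitrarily.

**Small values of polynomials.** We use the inequality of Brudnyi & Ganzburg (1973). Let $\Delta\subset\mathbb R^q$ be a convex body, let $E\subseteq\Delta$ have positive volume, and let $f$ be a real polynomial of degree at most $d$. Then

$$\sup_\Delta|f|\le\left(\frac{4q\,\mathrm{vol}\,\Delta}{\mathrm{vol}\,E}\right)^{d}\sup_E|f|.\tag{3}$$

## 3 Smoothed Latent Junction Trees

Let $V$ be a finite set of variables, where $X_v\in\{1,\dots,k_v\}$ and $2\le k_v\le k$. A subset $O\subseteq V$ of size $n\ge2$ is observed. A rooted junction tree has cliques $C_i\subseteq V$ covering $V$, and the cliques containing any given variable form a subtree. We assume $|C_i|\le w$, so the treewidth is at most $w-1$.

The separator $S_i$ is the intersection of $C_i$ with its parent, and is empty at the root. The remainders $R_i=C_i\setminus S_i$ partition $V$. We may assume they are nonempty, by contracting redundant cliques. The model is

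$$P(x_V)=\prod_i\theta_i(x_{R_i}\mid x_{S_i}).\tag{4}$$

The table $\theta_i$ lies in a product of simplices $\Delta_i$ of dimension at most $k^w$.

**Smoothness.** The tables are *$\phi$-smooth* if they are independent and each $\theta_i$ has density at most $\phi$ with respect to the uniform probability measure on $\Delta_i$. This is the bounded-density form of smoothed analysis (Spielman & Teng, 2004; Beier & Vöcking, 2004). The tables are drawn once, and all samples come from the resulting $P$.

**Example.** Uniformly random tables have $\phi=1$. An adversary may also choose any tables $\bar\theta_i$, after which we set $\theta_i=(1-\sigma)\bar\theta_i+\sigma\xi_i$ with independent uniform $\xi_i\in\Delta_i$. Then $\phi\le\sigma^{-k^w}$.

Throughout, a *constant* depends only on $w,k,\phi$. We take $0<\epsilon,\delta\le1/2$ and put

$$r=k^w,\qquad m=13r,\qquad J=k^m+1.$$

**Submodels.** Let $G$ be the graph joining two variables when they share a clique. For $U\subseteq V$, let $\mathcal M(U)$ consist of the distributions on $\mathcal X_U$ proportional to $\prod_K\psi_K(x_K)$. Here $K$ ranges over the complete subsets of $G[U]$, and the potentials $\psi_K$ are nonnegative. In particular, $\mathcal M(V)$ is the family (4).

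For disjoint $A,B\subseteq U$, define the *generic rank*

$$g_U(A,B)=\max_{q\in\mathcal M(U)}\operatorname{rank}q(A,B).$$

Minors of the unnormalized flattening are polynomials in the potentials. Hence $g_U(A,B)$ bounds its rank even when the potentials are arbitrary real functions.

Let $\mathcal I(U)=\{i:R_i\cap U\ne\emptyset\}$, so $|\mathcal I(U)|\le|U|$. A nonempty complete subset of $G[U]$ lies in some clique, and the highest such clique has its index in $\mathcal I(U)$. Thus one potential on $C_i\cap U$ for each $i\in\mathcal I(U)$ suffices to describe $\mathcal M(U)$.

We say that $S$ *separates* $A$ from $B$ if it meets every path between them. The set $S$ may intersect $A\cup B$.

**Lemma 1.** *Let $q\in\mathcal M(U)$.*

*(a) If $S$ separates $A$ from $B$ in $G[U]$, then $\operatorname{rank}q(A,B)\le|\mathcal X_S|$.*

*(b) There are tables $\theta_i^*$, $i\in\mathcal I(U)$, for which the marginal of (4) on $U$ equals $q$, whatever the other tables are.*

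*Proof.* For (a), the Markov property gives $q(x_A,x_B)=\sum_s q(s)q(x_A\mid s)q(x_B\mid s)$.

For (b), the sets $C_i\cap U$ form a junction tree, so
$$q=\prod_{i\in\mathcal I(U)}q(x_{R_i\cap U}\mid x_{S_i\cap U}).$$
Let $\theta_i^*$ draw $X_{R_i\cap U}$ from this conditional and draw $X_{R_i\setminus U}$ uniformly. When (4) is sampled from the root down, the variables in $U$ are then generated without reference to any others. ∎

## 4 Observable Representation for Every Topology

We first show that generic rank can be built up by adding observed variables two at a time. The statement resembles path augmentation in network flow, but holds for arbitrary state space sizes. It is also related to rank concentration in polynomial identity testing (Agrawal et al., 2013; Forbes et al., 2014). For Section 5, we need a version that controls which hidden variables are used.

Let $\mathcal D$ be a directed acyclic graph on $V$ whose edges belong to $G$. Write $\mathrm{an}(Y)$ for the ancestors of $Y$, including $Y$ itself. Fix $U_0\in\{\emptyset,V\}$ and set $\mathrm{cl}(Y)=U_0\cup\mathrm{an}(Y)$. Given disjoint $A,B\subseteq V$ and $Y\subseteq A\cup B$, put

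$$\rho(Y)=g_{\mathrm{cl}(Y)}(Y\cap A,\,Y\cap B).$$

**Lemma 2.** *If $\rho(Y)<\rho(A\cup B)$, then $\rho$ can be increased by adding to $Y$ at most one element of $A$ and at most one element of $B$. Consequently, for $1\le j\le\rho(A\cup B)$, some $Y$ with $|Y\cap A|,|Y\cap B|\le j-1$ has $\rho(Y)\ge j$.*

*Proof.* The second claim follows from the first because $\rho(\emptyset)=1$. Suppose that no permitted addition increases $\rho:=\rho(Y)$. We show that $\rho(A\cup B)\le\rho$.

*Step 1: divide the outside vertices.* Let $U=\mathrm{cl}(Y)$, and call the vertices of $\mathrm{cl}(A\cup B)\setminus U$ *outside*. For each outside vertex not in $A\cup B$, choose a child in $\mathrm{an}(A\cup B)$. That child is outside, since $U$ is closed under taking parents.

Following these choices from an outside vertex $v$ leads to a first vertex $t(v)\in A\cup B$. The path lies in $\mathrm{an}(t(v))\setminus U$. Put $v$ in $A^+$ if $t(v)\in A$, and in $B^+$ otherwise. Each such path stays in one of these two sets.

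No edge of $G$ joins $v\in A^+$ to $v'\in B^+$. Otherwise that edge and the two paths would connect $t(v)$ to $t(v')$ outside $U$. Let the resulting path carry a common uniform value in $\{1,2\}$, independent of a rank-$\rho$ model on $U$. Adding $t(v)$ and $t(v')$ to $Y$ would then give rank $2\rho$.

*Step 2: describe their effect on $U$.* An *$A$-control* is a pair $(v,K)$ of one of two kinds:

1. $v\in A^+$, $K\subseteq U$, and $K\cup\{v\}$ is complete;
2. $v\in(A\cap U)\setminus Y$ and $K=\{v\}$.

A *setting* $\alpha$ assigns a real function $\alpha_c$ on $\mathcal X_K$ to each $A$-control $c=(v,K)$. Define $B$-controls and their settings $\beta$ in the same way. For a product $\psi$ of potentials on $G[U]$, let

$$M(\alpha,\beta)(x_{Y\cap A},x_{Y\cap B})=\sum_{x_{U\setminus Y}}\psi(x_U)\prod_c\alpha_c\prod_{c'}\beta_{c'}.$$

Every factor is a potential on $G[U]$, so this matrix has rank at most $\rho$.

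Call two settings *adjacent* if they differ in at most one control. We claim that for adjacent $\alpha,\alpha'$ and adjacent $\beta,\beta'$,

$$\operatorname{rank}\begin{pmatrix}M(\alpha,\beta)&M(\alpha,\beta')\\M(\alpha',\beta)&M(\alpha',\beta')\end{pmatrix}\le\rho.\tag{5}$$

Keep all common factors, and suppose that $\alpha,\alpha'$ differ at $c=(v,K)$. If $c$ is of the first kind, add $t(v)$ to $Y$ and force the path from $v$ to $t(v)$ to take a common value in $\{1,2\}$. On $K\cup\{v\}$ place the potential that equals $\alpha_c$ when $x_v=1$ and $\alpha'_c$ when $x_v=2$. The value of $x_{t(v)}$ now selects a block row of (5).

If $c$ is of the second kind, add $v$ to $Y$. The two block rows are obtained by summing over $x_v$ with weights $\alpha_c$ and $\alpha'_c$.

Do the same for the columns. The two paths, when present, are disjoint. Pin all unused vertices of the enlarged closure outside $U$ to state 1. The matrix in (5) is then obtained by linear row and column maps from a flattening for a permitted enlargement of $Y$. This proves the claim.

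*Step 3: pass from adjacent settings to all settings.* Give each control a finite list of functions, and let the settings range over the products of these lists. We claim that the whole block matrix $(M(\alpha,\beta))_{\alpha,\beta}$ has rank at most $\rho$.

By continuity, it is enough to prove this when the potentials in $\psi$ and all listed functions are generic. Every block then has rank exactly $\rho$, because this holds when the listed functions all equal 1 and $\psi$ attains the generic rank.

Fix adjacent $\alpha,\alpha'$, and let $N_\beta$ be $M(\alpha,\beta)$ stacked on $M(\alpha',\beta)$. By (5), every $N_\beta$ has rank $\rho$, and adjacent $\beta,\beta'$ give the same column space. The adjacency graph is connected, so all $N_\beta$ have the same column space. Thus the two full block rows indexed by $\alpha,\alpha'$ together have rank $\rho$. Each has rank at least $\rho$, so their row spaces agree. Connectivity in $\alpha$ proves the claim.

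*Step 4: recover the whole model.* Take any potentials on $\mathrm{cl}(A\cup B)$. By Step 1, none involves both $A^+$ and $B^+$. Fix the values on $A^+$ and on $(A\cap U)\setminus Y$. The potentials meeting $A^+$ become functions on controls of the first kind, and the values fixed inside $U$ become indicator functions on controls of the second kind. The same holds for $B$.

Hence the unnormalized flattening between $(A\cap U)\cup A^+$ and $(B\cap U)\cup B^+$ is a submatrix of a matrix covered by Step 3. Its rank is at most $\rho$. Summing rows and columns gives the flattening between $A$ and $B$. ∎

**Theorem 1.** *For every junction tree and almost every choice of tables, the following hold for all disjoint $A,B\subseteq O$. Let $\rho=\operatorname{rank}P(A,B)$.*

*(a) There are $Y\subseteq A$ and $Y'\subseteq B$, each of size at most $\rho-1$, such that $P(Y,Y')$ has rank $\rho$ and*

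$$P(A,B)=P(A,Y')\,P(Y,Y')^+\,P(Y,B).\tag{6}$$

*(b) If all $k_v$ are powers of one integer, then $\rho$ is the minimum of $|\mathcal X_S|$ over the sets $S$ separating $A$ from $B$ in $G$.*

*Proof.* Outside a null set, every flattening has its generic rank $g_V$. Lemma 2 with $U_0=V$ gives $Y,Y'$.

Take a rank factorization $P(A,B)=LN$, and let $F,F'$ be the marginalization matrices with $P(Y,Y')=FLNF'$. Then $FL$ has full column rank and $NF'$ has full row rank. Therefore $NF'(FLNF')^+FL$ is the identity, which gives (6).

For (b), Lemma 1(a) gives the upper bound. Replace each variable with $b^a$ states by $a$ variables with $b$ states, placed in the same cliques. A minimum separator in the new graph contains all copies of a variable or none. If it has size $s$, Menger's theorem gives $s$ disjoint paths from $A$ to $B$. Copying an independent uniform symbol along each path gives rank at least $b^s$. ∎

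Part (b) parallels known formulas for phylogenetic flattenings (Snyman et al., 2021) and tensor networks (Cui et al., 2016).

To obtain message passing from part (a), duplicate cliques so that each has at most two children. Let $A_i$ be the observed variables in the remainders of the subtree at $i$. Apply (a) to $(A_i,O\setminus A_i)$, obtaining $Y_i,Y_i'$. These sets have fewer than $|\mathcal X_{S_i}|$ elements. Define

$$\mathsf m_i=P(x_{A_i},Y_i')\,P(Y_i,Y_i')^+.$$

Applying (6) at the children $i_1,i_2$ gives

$$\mathsf m_i=\sum_{y_1,y_2}\mathsf m_{i_1}(y_1)\,\mathsf m_{i_2}(y_2)\;P(y_1,y_2,x_{R_i\cap O},Y_i')\,P(Y_i,Y_i')^+,$$

where $y_a$ ranges over $\mathcal X_{Y_{i_a}}$ and absent children are omitted. The root message is $P(x_O)$.

This is the observable representation of Parikh et al. (2012), with the actual rank in place of $|\mathcal X_{S_i}|$. In this form it exists generically for every topology. Under the hypothesis of (b), their full-rank condition holds generically exactly when each $S_i$ has the fewest joint states among all sets separating $A_i$ from $O\setminus A_i$.

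**Example.** Take a hidden chain $H_1-H_2-H_3$, where $H_2$ has four states and the other two variables are binary. Attach observed children to $H_1$ and $H_3$. The full-rank condition fails at the separator $\{H_2\}$ for all tables. The generic rank is 2, and one observed variable on each side gives (6).

## 5 Conditioning of Small Marginals

Theorem 1 is not enough for finite samples, since nonzero minors can be exponentially small. We now show that they are small only when the corresponding dependence is negligible in the full distribution.

A *window* is a set of fewer than $J$ observed variables. For disjoint $A,B\subseteq O$ and $1\le j\le J$, define

$$D_j(A,B)=\frac1{j!}\sum_{x^1,\dots,x^j\in\mathcal X_A}\ \sum_{y^1,\dots,y^j\in\mathcal X_B}\left|\det\big[P(x^a,y^b)\big]_{a,b\le j}\right|.$$

We have $D_1=1$ and $D_j\le1$. This quantity involves exponentially many probabilities. We compare it with two quantities that are easy to estimate.

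- $\mu_j(A,B)$ is the largest absolute $j\times j$ minor of $P(Y,Y')$, over windows $Y\subseteq A$ and $Y'\subseteq B$.
- $\lambda(A,B)$ is the largest absolute $(m+1)\times(m+1)$ minor of $\Sigma[A,B]$, where $\Sigma_{uv}=P(X_u=1,X_v=1)$.

A maximum over no minors is zero.

**Theorem 2.** *There is a constant integer $c_0\ge1$ such that, with probability at least $1-\delta/2$ over $\phi$-smooth tables,*

$$\mu_j(A,B)\ge\left(\frac{\delta D_j(A,B)}{n}\right)^{c_0},\qquad \lambda(A,B)\ge\left(\frac{\delta D_J(A,B)}{n}\right)^{c_0}\tag{7}$$

*simultaneously for all disjoint $A,B\subseteq O$ and all $j\le J$.*

Uniformity over cuts matters because the algorithm will choose its cuts from the data. The proof compares both sides with a quantity that does not depend on the tables:

$$\ell_j(A,B)=\min\{|U|:\ g_U(Y,Y')\ge j\text{ for some windows }Y\subseteq A\cap U,\ Y'\subseteq B\cap U\}.$$

The minimum of the empty set is $\infty$.

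### 5.1 Upper bound by percolation

Percolation bounds on information flow go back to Evans & Schulman (1999); see also Polyanskiy & Wu (2017). We apply the idea to $j$ copies of the model, so that it controls determinants.

**Lemma 3.** *There are constants $a,c_1>0$ and nonnegative functions $\Xi_1,\dots,\Xi_J$ of the tables, with $\mathbb E\,\Xi_j\le c_1n$, such that for all disjoint $A,B\subseteq O$,*

$$D_j(A,B)\le\Xi_j\,e^{-a\ell_j(A,B)}.$$

*Proof.* Let $u_i$ be the table with uniform rows, and let $p_i$ be the smallest entry of $\theta_i$. Then

$$\theta_i^{\otimes j}=p_i^j\,u_i^{\otimes j}+\nu_i,$$

where $\nu_i\ge0$ and every row of $\nu_i$ sums to $1-p_i^j$. Expanding the product over cliques gives

$$P^{\otimes j}=\sum_HQ_H,\qquad Q_H=\prod_{i\in H}\nu_i\prod_{i\notin H}p_i^j\,u_i^{\otimes j},$$

where $H$ ranges over sets of cliques. The measure $Q_H$ is nonnegative. Summing from the leaves upward shows that its mass is
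$$\pi(H)=\prod_{i\in H}(1-p_i^j)\prod_{i\notin H}p_i^j.$$

For a signed measure $Q$ on $j$ copies of $\mathcal X_V$, marginalize each copy to $A\cup B$ and define

$$(\mathrm{Alt}\,Q)(x^1,\dots,x^j;y^1,\dots,y^j)=\sum_{\sigma}\mathrm{sgn}(\sigma)\,Q\big((x^1,y^{\sigma(1)}),\dots,(x^j,y^{\sigma(j)})\big),$$

where $\sigma$ ranges over permutations of $\{1,\dots,j\}$. This map is linear, and $\|\mathrm{Alt}\,Q\|_1\le j!\|Q\|_1$. When $Q=q^{\otimes j}$, its entries are the determinants $\det[q(x^a,y^b)]$. Therefore

$$D_j(A,B)\le\sum_{H:\ \mathrm{Alt}\,Q_H\ne0}\pi(H).\tag{8}$$

*Which sets contribute.* Define a directed acyclic graph $\mathcal D_H$ as follows. For each $i\in H$, include all edges from $S_i$ to $R_i$, and all edges within $R_i$ directed according to a fixed order. Write $\mathrm{an}_H$ for ancestors in this graph.

Substituting $\nu_i=\theta_i^{\otimes j}-p_i^ju_i^{\otimes j}$ expresses $Q_H$ as a linear combination of measures $P_{H'}^{\otimes j}$ with $H'\subseteq H$. Here $P_{H'}$ uses $\theta_i$ for $i\in H'$ and $u_i$ elsewhere. If $\mathrm{Alt}\,Q_H\ne0$, then some $P_{H'}(A,B)$ has rank at least $j$.

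The distribution $P_{H'}$ is a Bayesian network on $\mathcal D_H$, and each vertex together with its parents is complete in $G$. Its marginal on $\mathrm{an}_H(A\cup B)$ therefore belongs to $\mathcal M(\mathrm{an}_H(A\cup B))$. Lemma 2 with $U_0=\emptyset$ now gives

$$\ell_j(A,B)\le2J\max_{v\in O}|\mathrm{an}_H(v)|.\tag{9}$$

By (8) and (9), the asserted inequality holds for any $a>0$ with

$$\Xi_j=\sum_H\pi(H)\sum_{v\in O}e^{2Ja|\mathrm{an}_H(v)|}.$$

*Ancestor sets are small.* After averaging over the tables, $\pi$ becomes a product measure in which $i\notin H$ has probability $\mathbb Ep_i^j$. Under the uniform measure on $\Delta_i$, a given entry is at most $s$ with probability at most $k^ws$. Hence $\Pr[p_i\le s]\le\phi k^{2w}s$, and

$$\mathbb Ep_i^j\ge p:=\tfrac12(2\phi k^{2w})^{-J}.$$

Explore $\mathrm{an}_H(v)$ by walking toward the root from the clique whose remainder contains $v$. Start with the active set $\{v\}$. On arrival at clique $i$, the active set is contained in $C_i$. If it misses $R_i$, move on. Otherwise inspect whether $i\in H$. If so, replace the active set by $S_i$. If not, delete $R_i$ from it.

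Every ancestor lies in the remainder of an inspected clique. Each inspection finds $i\notin H$ with conditional probability at least $p$, and $w$ such outcomes in a row empty the active set. Thus, for every integer $s\ge0$,

$$\Pr\big[|\mathrm{an}_H(v)|>w^2s\big]\le(1-p^w)^s.$$

For a small enough constant $a$, this gives $\mathbb E\,\Xi_j\le c_1n$. ∎

### 5.2 Lower bound by anti-concentration

**Lemma 4.** *There is a constant $c_2$ such that, with probability at least $1-\delta/4$, for all disjoint $A,B\subseteq O$ and all $j\le J$,*

$$\mu_j(A,B)\ge(\delta/n)^{c_2}e^{-c_2\ell_j(A,B)},\qquad\lambda(A,B)\ge(\delta/n)^{c_2}e^{-c_2\ell_J(A,B)}.$$

*Proof.* Let $f$ be a polynomial of degree at most $J$ that is not identically zero on $\Delta_i$. By (3),
$$\Pr\big[|f(\theta_i)|\le s\sup|f|\big]\le4\phi k^ws^{1/J}.$$
Integrating this tail shows that, for every $\theta_i^*\in\Delta_i$,

$$\mathbb E|f(\theta_i)|^{-1/(2J)}\le\gamma\,|f(\theta_i^*)|^{-1/(2J)},\qquad\gamma=1+4\phi k^w.\tag{10}$$

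Inequality (10) is trivial when $f(\theta_i^*)=0$, so it holds for all $f$ of this degree.

Now let $F$ have degree at most $J$ in each table. Suppose that fixing the tables indexed by $\mathcal I(U)$ to certain values makes $|F|\ge b>0$, whatever the other tables are. Apply (10) to those tables one at a time. By independence, $\mathbb E|F|^{-1/(2J)}\le\gamma^{|U|}b^{-1/(2J)}$. Markov's inequality gives

$$\Pr\left[|F|<b\,(\delta'\gamma^{-|U|})^{2J}\right]\le\delta'.\tag{11}$$

For each $j\le J$ and each pair of disjoint windows $Y,Y'$, fix a smallest $U\supseteq Y\cup Y'$ with $g_U(Y,Y')\ge j$, if one exists. This choice does not depend on the tables.

*Window minors.* Some $j\times j$ minor of the unnormalized flattening is a nonzero integer polynomial in the entries of at most $|U|$ potentials. Its degree in each entry is at most $J$. It is therefore nonzero at a point with all entries in $\{1,\dots,J+1\}$, where its absolute value is at least 1.

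At that point the normalizing constant is at most $(k(J+1))^{|U|}$. So for some $q\in\mathcal M(U)$, this minor of $q(Y,Y')$ has absolute value at least $b=(k(J+1))^{-J|U|}$. The same minor of $P(Y,Y')$ has degree at most $j$ in each table. By Lemma 1(b), inequality (11) applies to it.

*Pairwise minors.* Suppose $j=J=k^m+1$. By Lemma 1(a), no set of at most $m$ vertices separates $Y$ from $Y'$ in $G[U]$. Menger's theorem gives $m+1$ disjoint paths between them. Let $q$ copy an independent uniform value in $\{1,2\}$ along each path.

Under $q$, the pairwise matrix between the two sets of endpoints is $(I+\mathbf 1\mathbf 1^\top)/4$. Its determinant is at least $b=4^{-(m+1)}$. The corresponding minor of $\Sigma$ has degree at most $m+1\le J$ in each table, so (11) applies again.

We have selected at most $(J+1)(n+1)^{2J}$ polynomials. Take $\delta'$ to be $\delta/4$ divided by this number, and apply a union bound. For given $A,B,j$ with $\ell_j(A,B)<\infty$, use the windows attaining that minimum. Constant factors can be absorbed into $(\delta/n)^{c_2}$ because $\delta/n\le1/4$. When $\ell_j=\infty$ there is nothing to prove. ∎

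*Proof of Theorem 2.* With probability at least $1-\delta/4$, all $\Xi_j$ are at most $4Jc_1n/\delta$. Lemma 3 then gives

$$e^{-\ell_j(A,B)}\ge\left(\frac{\delta D_j(A,B)}{4Jc_1n}\right)^{1/a}.$$

Substitute this into Lemma 4 and take $c_0$ large enough, using $D_j\le1$. ∎

## 6 Learning a Tree from Pairwise Moments

A *cluster tree* is a rooted binary tree with leaf set $O$. We identify each node with the set $A$ of leaves below it. We seek a cluster tree on which every $\lambda(A,O\setminus A)$ is small. It need not resemble the true junction tree.

The construction follows the balanced-separator recursion used for treewidth and rank-width (Robertson & Seymour, 1995; Oum & Seymour, 2006). Here the recursion must also tolerate noise. We arrange that each level multiplies the error by only a constant. Throughout this section, $\hat\Sigma$ is symmetric and $\|\hat\Sigma-\Sigma\|_\infty\le\eta$. Put $\eta'=(r+1)^2\eta$.

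### 6.1 One balanced split

**Lemma 5.** *Given $T\subseteq\Omega\subseteq O$ with $|T|\ge2$, one can find, in $n^{O(r)}$ operations, a partition $(\Omega_1,\Omega_2)$ of $\Omega$ and a matrix $L$ of rank at most $r$ such that*

$$|T\cap\Omega_1|,\,|T\cap\Omega_2|\le\tfrac56|T|,\qquad\|\hat\Sigma[\Omega_1,\Omega_2]-L\|_\infty\le\eta'.$$

*Proof.* Attach each observed variable as a leaf to a clique containing it. Duplicate cliques until the tree has maximum degree three. Some edge has at most $2|T|/3$ elements of $T$ on each side. Let $(\Omega_1^*,\Omega_2^*)$ be the induced partition of $\Omega$. A single clique separates its two parts, so $\operatorname{rank}\Sigma[\Omega_1^*,\Omega_2^*]\le r$ by Lemma 1(a).

We next use the maximal-volume argument of Goreinov & Tyrtyshnikov (2001). Let $v_j$ be the largest absolute $j\times j$ minor of $\hat\Sigma[\Omega_1^*,\Omega_2^*]$, with $v_0=1$. We claim that some $j\le r$ has $v_j>0$ and $v_{j+1}/v_j\le\eta'$.

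This is clear if $v_{r+1}=0$. Otherwise let $N$ be a submatrix attaining $v_{r+1}$. It is entrywise within $\eta$ of a singular matrix, so its least singular value is at most $(r+1)\eta$. The entries of $N^{-1}$ have absolute value at most $v_r/v_{r+1}$, so the same singular value is at least $v_{r+1}/((r+1)v_r)$. This proves the claim.

Let $I\subseteq\Omega_1^*$ and $I'\subseteq\Omega_2^*$ index a submatrix attaining this $v_j$, and set

$$L_{uv}=\hat\Sigma[u,I']\,\hat\Sigma[I,I']^{-1}\,\hat\Sigma[I,v].$$

If $j=0$, this means $L=0$. By (1), $|\hat\Sigma_{uv}-L_{uv}|\le\eta'$ on $\Omega_1^*\times\Omega_2^*$.

The algorithm tries all disjoint $I,I'\subseteq\Omega$ of equal size at most $r$ for which the inverse exists. On $\Omega\setminus(I\cup I')$, it draws an arc $u\to v$ between distinct vertices whenever $|\hat\Sigma_{uv}-L_{uv}|>\eta'$. It lists the strongly connected components so that no arc leaves a prefix, then places the block $I$ first and the block $I'$ last.

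The residual vanishes when $u\in I$ or $v\in I'$. Hence every prefix of blocks that includes the first block and omits the last is a set $\Omega_1$ with the required approximation. The algorithm returns any balanced one.

For the pair $I,I'$ constructed above, no arc leaves $\Omega_1^*$. Every block therefore lies on one side of that partition and contains at most $2|T|/3$ elements of $T$. The first prefix containing at least $|T|/6$ elements of $T$ contains at most $5|T|/6$, and in particular omits the last block. So the search succeeds. ∎

### 6.2 The recursion

**Lemma 6.** *There is a constant $c_3$ such that, in $n^{O(r)}$ operations, one can construct a cluster tree with $\lambda(A,O\setminus A)\le n^{c_3}\eta$ at every node $A$.*

*Proof.* A call receives a cluster $A$ and a reference set $W\subseteq O\setminus A$. The first call is $(O,\emptyset)$, and a call stops if $|A|=1$. Otherwise it applies Lemma 5 to $\Omega=A\cup W$, with $T=A$ if $|W|\le12r$ and $T=W$ if not.

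Choose a square submatrix of $L$ of order $\operatorname{rank}L$ with largest absolute determinant. Let its rows be $W_1\subseteq\Omega_1$ and its columns $W_2\subseteq\Omega_2$. By Cramer's rule, every column of $L$ is a combination of the columns in $W_2$ with coefficients in $[-1,1]$. The same holds for rows and $W_1$. Recurse on

$$\big(A\cap\Omega_1,\ (W\cap\Omega_1)\cup W_2\big)\quad\text{and}\quad\big(A\cap\Omega_2,\ (W\cap\Omega_2)\cup W_1\big),$$

omitting calls with empty clusters. Suppressing calls with a single child gives a cluster tree.

If $|W|\le12r$, the new reference sets have size at most $13r$. If $12r<|W|\le13r$, they have size at most $\frac56\cdot13r+r<12r$. Thus $|W|\le m$ throughout, and at least every second call reduces the cluster to at most $5/6$ of its size. The depth is $O(\log n)$.

We claim that at depth $h$, each $v\notin A$ has coefficients $(z_u)_{u\in W}$ satisfying

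$$\sum_{u\in W}|z_u|\le r^h,\qquad\Big\|\hat\Sigma[A,v]-\sum_{u\in W}z_u\hat\Sigma[A,u]\Big\|_\infty\le h\,r^h(r+1)\eta'.\tag{12}$$

This is vacuous at the root. Consider the first child of a call; the second is symmetric. Each column $\hat\Sigma[\Omega_1,u]$ with $u\in\Omega_2$ is within $(r+1)\eta'$ of a combination of the columns of $\hat\Sigma[\Omega_1,W_2]$ whose coefficients have total absolute value at most $r$. This handles $v\in A\cap\Omega_2$.

For $v\notin A$, substitute these combinations for the columns $u\in W\cap\Omega_2$ in (12). The coefficient sum grows by a factor of at most $r$, and the error grows by at most $r^h(r+1)\eta'$. This proves the claim.

Since $h=O(\log n)$, the matrix $\Sigma[A,O\setminus A]$ is entrywise within $n^{O(\log r)}\eta$ of a matrix of rank at most $m$. Its entries lie in $[0,1]$, so expanding an $(m+1)\times(m+1)$ determinant proves the lemma. ∎

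## 7 Quantized Message Passing

It remains to fit a model on the cluster tree. Multiplying estimated pseudoinverses is problematic, because a singular value discarded at one node may be much larger than one retained at the next. We instead represent each message by a rounded prediction of a few outside variables, and estimate each node afresh from data. The errors then add.

Grouping configurations by their predictions is the principle behind state merging for probabilistic automata (Ron et al., 1998). Korchinski et al. (2026) use it for random hierarchical grammars.

Set $\tau=\epsilon/(10n)$ and define

$$e_1=1,\qquad b_j=(\delta e_j/n)^{c_0},\qquad e_{j+1}=\frac{\tau b_j}{2\,J!},\qquad\Lambda=\frac2{b_J},\qquad\zeta=\frac\tau\Lambda.\tag{13}$$

Both sequences decrease. Since $J$ is constant, $1/b_J$ and $1/\zeta$ are at most $(n/\epsilon\delta)^{O(1)}$.

### 7.1 Choosing the variables to predict

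Let $A$ be a cluster and $B=O\setminus A$. For each $j<J$, find windows in $A$ and $B$ whose empirical flattening has the largest absolute $j\times j$ minor, if such minors exist. Let $Y_A\subseteq B$ be the union of the selected windows on the $B$ side. Then $|Y_A|\le J^2$. At the root, $B=Y_A=\emptyset$.

**Lemma 7.** *Suppose that (7) holds, that $\lambda(A,B)<b_J$, and that all window minors of order less than $J$ are estimated within $b_J/4$. Then there is a matrix $L_A$ such that, for every row vector $z$,*

$$\|P(A,B)-P(A,Y_A)L_A\|_1\le\tau,\qquad\|zL_A\|_1\le\Lambda\|z\|_1.\tag{14}$$

*Proof.* By (7), $D_J(A,B)<e_J$. Let $j\ge1$ be the least index with $D_{j+1}(A,B)<e_{j+1}$. Then $j<J$ and $D_j(A,B)\ge e_j$, so $\mu_j(A,B)\ge b_j$.

The submatrix selected at order $j$ thus has true value $M$ with $|\det M|\ge b_j/2$. Write $M_{ab}=P(E_a,F_b)$. Here $E_1,\dots,E_j$ are disjoint events determined by $X_A$, and $F_1,\dots,F_j$ are disjoint events determined by $X_{Y_A}$. Define

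$$zL_A=\sum_{a,b}z(F_b)\,(M^{-1})_{ba}\,P(E_a,B),$$

where $z(F_b)$ is the sum of the coordinates of $z$ in $F_b$.

Every row of $M$ has $\ell_1$ norm at most 1, so its cofactors have absolute value at most 1. Hence $|(M^{-1})_{ba}|\le2/b_j\le\Lambda$. Disjointness of the events gives the second inequality in (14).

By (1), the $(x,y)$ entry of $P(A,B)-P(A,Y_A)L_A$ equals

$$\frac1{\det M}\det\begin{pmatrix}M&(P(E_a,y))_a\\(P(x,F_b))_b&P(x,y)\end{pmatrix}.$$

Expand the first $j$ rows over configurations $x^a\in E_a$, and the first $j$ columns over configurations $y^b\in F_b$. After summing absolute values over $x,y$, each ordered tuple in the definition of $D_{j+1}$ occurs at most once. The total is at most

$$\frac{(j+1)!\,D_{j+1}(A,B)}{b_j/2}\le\frac{2\,J!\,e_{j+1}}{b_j}=\tau.\qquad∎$$

The algorithm does not need to find $j$ or $L_A$. They appear only in the analysis.

### 7.2 Merging two messages

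Process the tree from the leaves upward. The message of a leaf $v$ is $X_v$. At an internal node $A$, let $Z_A$ be the pair of messages of its children. This is a known function of $X_A$.

From fresh samples, form the empirical distribution $\hat p_A$ of $(Z_A,X_{Y_A})$. Let $f_A(z)$ be the vector $\hat p_A(Y_A\mid z)$ with each coordinate rounded down to a multiple of $\zeta/k^{J^2}$. The rounding error is at most $\zeta$ in $\ell_1$. The message of $A$ is $f_A(Z_A)$, and it takes at most

$$s_*=\big(1+k^{J^2}/\zeta\big)^{k^{J^2}}$$

values. Store the *decoder* $\hat\kappa_A(z\mid f)$, the empirical law of $Z_A$ given $f_A(Z_A)=f$. For an unseen $z$, use the uniform prediction. For an unseen value $f$ in the image of $f_A$, use any decoder supported on $f_A^{-1}(f)$.

The root message is constant. Starting from it and applying the decoders downward defines a distribution $\hat P$ on $\mathcal X_O$. This is a latent tree model whose hidden variables $Z_A$ have at most $s_*^2$ states.

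**Lemma 8.** *Suppose that at every internal node, (14) holds and $\hat p_A$ is within $\zeta$ in $\ell_1$ of the true law of $(Z_A,X_{Y_A})$. Then $\|\hat P-P(O)\|_1\le\epsilon$.*

*Proof.* Fix a node $A$, write $B=O\setminus A$, and drop the subscripts on $Z,Y,f,L,\hat\kappa$. By (2) and the rounding bound,

$$\sum_zP(z)\,\|P(Y\mid z)-f(z)\|_1\le3\zeta.$$

The vector $P(Y\mid f)$ is an average of the vectors $P(Y\mid z)$ with $f(z)=f$. Convexity therefore gives $\sum_fP(f)\|P(Y\mid f)-f\|_1\le3\zeta$. Combining the two bounds,

$$\sum_zP(z)\,\|P(Y\mid z)-P(Y\mid f(z))\|_1\le6\zeta.$$

Grouping rows of the residual in (14), either by $z$ or by $f$, cannot increase its $\ell_1$ norm. Thus
$$\sum_zP(z)\|P(B\mid z)-P(Y\mid z)L\|_1\le\tau,$$
and the same holds with $f$ in place of $z$. It follows that

$$\sum_zP(z)\,\|P(B\mid z)-P(B\mid f(z))\|_1\le2\tau+6\Lambda\zeta=8\tau.\tag{15}$$

The left side of (15) is exactly the $\ell_1$ change in the law of $(Z,X_B)$ when $Z$ is redrawn from its true conditional law given $f(Z)$. By (2), using $\hat\kappa$ instead adds at most $2\zeta\le2\tau$.

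Order the $n-1$ merges from the leaves upward. Let $P_s$ be the true joint law of the messages of the current clusters after $s$ merges. Then $P_0=P(O)$, and $P_{n-1}$ is a point mass.

When $A$ is formed at step $s$, all other current messages are functions of $X_B$. Applying $\hat\kappa_A$ to $P_s$ therefore gives a distribution within $10\tau$ of $P_{s-1}$. Stochastic maps do not increase $\ell_1$ distance, so composing all the decoders gives error at most $10\tau(n-1)\le\epsilon$. ∎

The complete procedure is Algorithm 1. It uses the accuracy

$$\eta=\frac{b_J}{4J\cdot J!\cdot n^{c_3}}.\tag{16}$$

---

**Algorithm 1** Learning a latent junction tree of unknown structure

**In:** $w,k,\phi,\epsilon,\delta$, and i.i.d. samples of $X_O$

**Out:** A latent tree model $\hat P$

1. From one batch of samples, estimate every marginal on at most $2J$ variables to entrywise accuracy $\eta$.
2. Build a cluster tree from $\hat\Sigma$ by Lemma 6.
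3. For each internal node $A$, select $Y_A$ as in Section 7.1.
4. From the leaves upward, use a fresh batch at each internal node to compute $f_A$ and $\hat\kappa_A$.
5. Return the model defined by the decoders.

---

## 8 Discussion

Some restriction on the tables is needed. An efficient algorithm for all tables that outputs a model whose probabilities can be evaluated would learn parity with noise (Mossel & Roch, 2006). Our analysis uses randomness in the tables only to establish (7). Algorithm 1 succeeds on every fixed model of the form (4) that satisfies those inequalities.

The perturbation acts independently on whole clique tables. For a model that must first be triangulated, such as a factorial HMM, it also introduces dependence along the added edges. We do not treat perturbations confined to the original factors, or tables tied across cliques.

The output approximates the observed distribution and supports exact computation of its own marginals and conditionals. It does not recover the hidden graph, which is not identifiable in this generality. Its hidden variables have polynomially many states.

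The exponent is large: our bound on it is triply exponential in $w$ and grows with $\phi$. The result establishes polynomial-time learnability, and we make no claim that the algorithm is practical.

## 9 Sample Complexity and Running Time

**Theorem 3.** *For all $w,k,\phi$ there is a constant $c$ with the following property. Take any junction tree with cliques of size at most $w$, variables with at most $k$ states, and $n$ observed variables. Let its tables be $\phi$-smooth. Algorithm 1 uses at most*

$$\left(\frac n{\epsilon\delta}\right)^c$$

*samples and time. With probability at least $1-\delta$ over the tables and samples, it returns a latent tree model $\hat P$ with*

$$\sum_{x\in\mathcal X_O}\big|\hat P(x)-P(x)\big|\le\epsilon.$$

*The algorithm is not given the junction tree or the number of hidden variables, and the bound depends on neither.*

*Proof.* By Theorem 2, (7) holds with probability at least $1-\delta/2$. Fix such tables.

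Step 1 estimates $n^{O(1)}$ probabilities. By Hoeffding's inequality, $O(\eta^{-2}\log(n/\delta))$ samples make all of them $\eta$-accurate with probability at least $1-\delta/4$. Every window minor of order less than $J$ is then accurate within $J\cdot J!\,\eta\le b_J/4$.

By Lemma 6 and (16), every cluster satisfies $\lambda(A,O\setminus A)\le n^{c_3}\eta<b_J$. Since (7) holds for all cuts, Lemma 7 gives (14) at every internal node, although the tree was chosen from the data.

Condition on all batches preceding a node $A$. The pair $(Z_A,X_{Y_A})$ is then a fixed function of $X_O$ with at most $s_*^2k^{J^2}$ values. The standard $\ell_1$ bound for empirical distributions shows that a fresh batch of size

$$O\!\left(\frac{s_*^2k^{J^2}+\log(n/\delta)}{\zeta^2}\right)$$

estimates its law within $\zeta$, except with probability $\delta/(4n)$. A union bound over the nodes and Lemma 8 prove the error guarantee. The total failure probability is at most $\delta$.

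By (13) and (16), the quantities $1/\eta$, $1/\zeta$ and $s_*$ are all $(n/\epsilon\delta)^{O(1)}$. Steps 2 and 3 take $n^{O(1)}$ operations, and Step 4 consists of table lookups and counting. We may take $\epsilon$ and $\delta$ to be reciprocals of integers. All inverted matrices have constant size, so all computations use rational numbers of polynomial bit length. ∎

## 10 Conclusion

Smoothed latent junction trees of bounded treewidth can be learned from ordinary samples in polynomial time, without a known structure or a rank condition. Generic rank is always attained on a few observed variables. After smoothing, any dependence that those small marginals fail to reveal is too weak to affect the joint distribution. Two questions remain open: whether the running time can be made polynomial in $\phi$, and whether it suffices to perturb only the original factors of a model before triangulation.
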